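# Residual Filters That Avoid the Maratos Effect Trap Short Steps near Saddle Points and Maximizers

Claude

*Autonomous unpublished manuscript*

Liu, Li, and Wu avoid the Maratos effect by adding the norm of the Lagrangian gradient to the infeasibility measure of a filter whose other entry is the objective. We show that this remedy has a price which no monotone combination of the two residual norms removes. If such a measure lets the Newton step pass near all regular minimizers, then every nondegenerate KKT point with a nonzero multiplier, even a maximizer, traps asymptotically at least half of the nearby starting points. This holds for every filter envelope, provided that pairs are stored in the usual way, search directions are of the order of the residual, and restoration is local and does not increase the measure. The fraction one half is sharp. For additive measures between the classical one and that of Liu, Li, and Wu, avoiding the Maratos effect and trapping are equivalent. For their own algorithm, with bounded multipliers and short steps, the iterates stay near every nearly stationary starting point.

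## 1. Introduction

The filter of Fletcher and Leyffer [1] compares trial points through two numbers, the objective $f$ and an infeasibility measure $V$. Fletcher et al. [2] and Wächter and Biegler [3] proved global convergence for trust-region and line-search versions. When $V$ is the constraint violation, the Newton step can increase both numbers arbitrarily near a solution. This is the Maratos effect [4]; see Kiessling et al. [5] for a recent account. Wächter and Biegler [6] treated it by second-order corrections, and Ulbrich [7] replaced the objective by the Lagrangian. Liu et al. [8] kept the objective and took the whole Karush-Kuhn-Tucker (KKT) residual as $V$. Their global theorem concerns first-order points.

One would like to improve that theorem so that, from almost every starting point, the limit is not a saddle point or a maximizer. Lee et al. [9] proved results of this kind for many first-order methods. It is well known that residuals alone cannot recognize minimizers. For this reason Silva et al. [10] brought the objective into the residual filter of Ulbrich et al. [11], and Gould et al. [12] empty their gradient filter after successful steps on nonconvex models. A poor model Hessian can also lead a method to a saddle point [13]. However, the filter of [8] already contains the objective. One may therefore hope that a smaller weight on the gradient, or a thinner envelope, would let descent steps leave a saddle point while Newton steps are still accepted near minimizers.

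We show that this is impossible for methods with short steps and local restoration.

1. Let $V$ be any monotone function of the two residual norms that avoids the Maratos effect. Under the usual storage rule, and if restoration does not increase $V$, every nondegenerate KKT point with a nonzero multiplier traps a set of starting points of lower density at least $1/2$ (Theorem 3.4). The constant is sharp. For additive measures with at most linear growth in the gradient, the converse also holds (Theorem 3.5).
2. On one explicit problem, open sets of starting points are trapped for every continuous measure that avoids the Maratos effect and is the same for $f$ and $-f$. Here restoration either takes Newton steps or increases neither residual (Theorem 3.6).
3. In the algorithm of [8], suppose that the multipliers are bounded and the steps are at most a small multiple of $\sqrt V$. Then a run with small initial residual $V_0$ has total length $O(\sqrt{V_0})$, without any constraint qualification (Theorem 3.9). The square root in the step bound is sharp.

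The mechanism behind the first result is as follows. An infeasible point at distance $r$ from a KKT point can have an objective value that is lower by order $r$. Feasible points reach that value only at a distance of order $\sqrt r$. To accept Newton steps, the measure must rank points at distance $r$ ahead of points at distance of order $\sqrt r$. The infeasible point therefore dominates a whole ring of the feasible set. We know of no earlier result that links the two phenomena.

Section 2 describes the measures and the algorithms. Section 3 proves the trapping theorems. Section 4 shows their sharpness and computes the length of the jump needed to escape.

## 2. Residual Filter Approach

### *2.1. The Step Mechanism*

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}$$

where $c:\mathbb R^n\to\mathbb R^m$, $m<n$, and $\nabla c$ is an $n\times m$ matrix. Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Norms are Euclidean, and $B(x,r)$ is a closed ball. Unless stated otherwise, $\lambda(x)$ is the least-squares multiplier. Put

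$$g(x)=\nabla_xL(x,\lambda(x)),\qquad R(x)=\|c(x)\|+\|g(x)\|. \tag{2.2}$$

Search directions are obtained from

$$Wd+\nabla c(x)\lambda^+=-\nabla f(x),\qquad \nabla c(x)^Td=-c(x). \tag{2.3}$$

For $W=\nabla^2_{xx}L(x,\lambda(x))$, we call $N(x)=x+d$ the Newton point.

A KKT point $\bar x$ with multiplier $\bar\lambda$ is *nondegenerate* if $\nabla c(\bar x)$ has full rank and the reduced Hessian of $L$ is nonsingular. It is a *regular minimizer* if that Hessian is positive definite. We write $\bar f=f(\bar x)$.

Let $f$ and $c$ be $C^3$ near a nondegenerate KKT point. The KKT equations then have a nonsingular Jacobian, and $\lambda(x)$ is Lipschitz. Hence there are $C_0,r_0>0$ such that, on $B(\bar x,r_0)$,

$$C_0^{-1}\|x-\bar x\|\le R(x)\le C_0\|x-\bar x\|,\qquad \|N(x)-\bar x\|\le C_0\|x-\bar x\|^2. \tag{2.4}$$

If the matrices $W$ are bounded and uniformly positive definite on the null space of $\nabla c(x)^T$, then (2.3) also gives $\|d\|=O(R(x))$ near $\bar x$. These facts are standard; see [14, Chapter 18].

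### *2.2. The Infeasibility Measures*

*Definition 2.1.* Given a measure $V$, a point $y$ *dominates* $x$ if $V(y)\le V(x)$ and $f(y)\le f(x)$.

*Definition 2.2.* The measure $V$ is *Maratos-free at a regular minimizer* $\bar x$ if, for all $x\ne\bar x$ near $\bar x$, the point $x$ does not dominate $N(x)$.

This is the least that a filter needs in order to accept the unit step from every nearby point.

*Definition 2.3.* A *residual measure* has the form

$$V(x)=\Phi(\|c(x)\|,\|g(x)\|),$$

where $\Phi$ is nondecreasing in each variable and does not depend on the problem. It is *Maratos-free* if it is so at every regular minimizer of every $C^3$ problem.

The classical measure is $\Phi(a,b)=a$. The measure of [8] is $\Phi(a,b)=a+b$.

### *2.3. The Algorithms*

The first scheme keeps only the rules that our lower bound needs.

*Algorithm 2.4.* Given a measure $V$, constants $M\ge1$ and $\Delta>0$, and a point $x_0$, repeat the following steps.

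*Step 1.* Produce $x_{k+1}$ in one of two ways.

(1) A *line-search step* is $x_{k+1}=x_k+\alpha_kd_k$, where

$$0<\alpha_k\le1,\qquad \nabla c(x_k)^Td_k=-c(x_k),\qquad \|d_k\|\le MR(x_k). \tag{2.5}$$

(2) A *restoration step* satisfies $V(x_{k+1})\le V(x_k)$ and $\|x_{k+1}-x_k\|\le\Delta$.

*Step 2.* Require that neither $x_k$ nor any stored point dominates $x_{k+1}$.

*Step 3.* Store $x_k$ if the step was a restoration step or if $f(x_{k+1})\ge f(x_k)$.

A *run* is any finite or infinite sequence that obeys these rules.

*Remark 2.5.* The storage rules of [2, 3] include Step 3. Envelopes, switching conditions, Armijo tests, and further stored points only reduce the set of runs. Discarding a stored point that is dominated by another stored point changes nothing.

The algorithm of [8] does not store $x_0$, and its Armijo steps bypass the filter, so we treat it separately. It uses multiplier estimates $\lambda_k$ and the values

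$$V_k=\|c(x_k)\|+\|\nabla_xL(x_k,\lambda_k)\|,\qquad f_k=f(x_k).$$

For fixed $\beta,\gamma\in(0,1)$, we say that $x_j$ *passes* $x_l$ if

$$V_j\le\beta V_l\qquad\text{or}\qquad f_j\le f_l-\gamma V_j. \tag{2.6}$$

*Algorithm 2.6* (Liu et al. [8]). Fix $\delta>0$, $e_2>1$, and $e_1\ge2e_2$.

*Step 1.* Stop if $V_k=0$. Otherwise compute $d_k$ from (2.3) and backtrack from $\alpha=1$.

*Step 2.* Accept the trial point if it satisfies the Armijo condition for $f$ together with

$$\nabla f(x_k)^Td_k<0,\qquad \alpha\,|\nabla f(x_k)^Td_k|^{e_1}>\delta V_k^{e_2}. \tag{2.7}$$

Otherwise accept and store it if it passes $x_k$ and all stored points.

*Step 3.* If no step size above a positive threshold is accepted, call the restoration phase. It must return a point with $V_{k+1}\le V_k$ that passes $x_k$ and all stored points, and this point is stored. If it fails, the run ends.

*Remark 2.7.* In [8], restoration may also end on the Armijo inequality alone. The convergence proof there does not cover that exit, and we omit it. The upper bound $V^{\max}$ of [8] plays no role for small residuals.

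## 3. Trapping Analysis

### 3.1. Residual Measures

We use two assumptions in this subsection.

*Assumption A1.* The functions $f$ and $c$ are $C^3$ near a nondegenerate KKT point $\bar x$, and $\bar\lambda\ne0$.

*Assumption A2.* The measure $V$ is a Maratos-free residual measure.

Given $M$ and $\Delta$, let $T$ be the set of starting points from which every run of Algorithm 2.4 stays in $B(\bar x,\Delta)$. We call $\bar x$ a *half trap* if, for every $M$ and all sufficiently small $\Delta$,

$$\liminf_{r\to0}\frac{\operatorname{vol}(\operatorname{int}T\cap B(\bar x,r))}{\operatorname{vol}B(\bar x,r)}\ge\frac12. \tag{3.1}$$

We first determine which measures satisfy Assumption A2.

**Lemma 3.1.** *A residual measure is Maratos-free if and only if, for every $K\ge1$ and all sufficiently small $t>0$,*

$$\Phi(Kt^2,Kt^2)<\min\{\Phi(t,0),\Phi(0,t)\}. \tag{3.2}$$

*Proof.* Assume (3.2). For $x$ near a regular minimizer, put $t=\max\{\|c(x)\|,\|g(x)\|\}$. By (2.4), $R(N(x))\le Kt^2$ for a fixed $K$. Monotonicity and (3.2) give $V(N(x))<V(x)$.

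For the converse, let $A=2K$, write $x=(u,w)$, and take

$$c=w+A\|x\|^2,\qquad f=c+\psi,\qquad \psi=\tfrac12u^2+\tfrac A3u^3+Auw^2 .$$

The origin is a regular minimizer with multiplier $-1$. We have $\nabla\psi=(u+A\|x\|^2,\,2Auw)$ and

$$1+\lambda(x)=-\frac{\nabla c^T\nabla\psi}{\|\nabla c\|^2}=O(\|x\|^2).$$

Let $\tau(x)=(1,0)+O(\|x\|)$ be the unit vector orthogonal to $\nabla c(x)$, and put $G=\tau^T\nabla\psi$. Then $\|g\|=|G|$ and $G=u+O(\|x\|^2)$.

By (2.4), the Newton direction is $d=-x+O(\|x\|^2)$. Since $W=\nabla^2\psi+O(\|x\|^2)$, the system (2.3) gives

$$c(x+d)=A\|d\|^2,\qquad \tau(x)^T\big(\nabla\psi(x)+\nabla^2\psi(x)d\big)=O(\|x\|^3).$$

Moreover,

$$\nabla\psi(x+d)=\nabla\psi(x)+\nabla^2\psi(x)d+(A\|d\|^2,\,2Ad_1d_2).$$

This vector is $O(\|x\|^2)$, so replacing $\tau(x)$ by $\tau(x+d)$ in its tangential component costs $O(\|x\|^3)$. Hence each of $c(N(x))$, $G(N(x))$, and $f(N(x))$ equals

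$$2K\|x\|^2+O(\|x\|^3). \tag{3.3}$$

On the curve $c=0$ we have $\|g\|\sim\|x\|$ and $f\sim\frac12\|x\|^2$. On the branch $w<0$ of the curve $G=0$ we have $|c|\sim\|x\|$ and $f<0$. Thus, for every small $t$, these curves contain points with residual norms $(0,t)$ and $(t,0)$, respectively. By (3.3), the Newton step from either point increases $f$ and leaves both residual norms at least $Kt^2$. A Maratos-free measure must decrease strictly along both steps, which gives (3.2). □

For example, $\|c\|+\|g\|^p$ is Maratos-free exactly when $1/2<p<2$.

For $0<r\le r_0$, define

$$\rho(r)=\sup\{\|x-\bar x\|:\ x\in B(\bar x,r_0),\ V(x)\le V(y)\text{ for some }y\in B(\bar x,r)\}.$$

Clearly $\rho(r)\ge r$.

**Lemma 3.2.** *Under Assumptions A1 and A2, $\rho(r)^2=o(r)$ as $r\to0$.*

*Proof.* Fix $K\ge1$, put $t=\sqrt{C_0r/K}$, and let $r$ be so small that (3.2) holds. For $y\in B(\bar x,r)$, (2.4) gives $V(y)\le\Phi(Kt^2,Kt^2)$. If $V(x)\le V(y)$, then (3.2) forces $\|c(x)\|<t$ and $\|g(x)\|<t$. Therefore $\rho(r)\le2C_0t$, that is, $\rho(r)^2\le4C_0^3r/K$. Since $K$ is arbitrary, the lemma follows. □

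The next lemma says that a line-search step which lowers $f$ cannot end far below $\bar f$.

**Lemma 3.3.** *Let Assumption A1 hold and fix $M$. There is $C_1>0$ such that, for all small $\rho>0$, every line-search step from $x\in B(\bar x,\rho)$ to a point $x^+$ with $f(x^+)<f(x)$ satisfies*

$$f(x^+)\ge\bar f-C_1\rho^2. \tag{3.4}$$

*Proof.* Put $\ell=L(\cdot,\bar\lambda)$ and $s=\bar\lambda^Tc(x)$. Since $\nabla\ell(\bar x)=0$,

$$f(x)=\bar f-s+O(\rho^2).$$

By (2.4) and (2.5), $\|d\|=O(\rho)$ and $\nabla f(x)^Td=\nabla\ell(x)^Td+s$. Hence, uniformly in $\alpha\in(0,1]$,

$$f(x^+)-f(x)=\alpha\,(s+O(\rho^2)).$$

A decrease of $f$ therefore bounds $s$ from above by a constant times $\rho^2$. Adding the two displayed equations gives $f(x^+)=\bar f-(1-\alpha)s+O(\rho^2)$, and (3.4) follows. □

We can now prove the main result.

**Theorem 3.4.** *Let Assumptions A1 and A2 hold, and fix $M\ge1$, $0<\Delta\le r_0/2$, and $\theta>0$. If $r=\|x_0-\bar x\|>0$ is sufficiently small and*

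$$\nabla f(\bar x)^T(x_0-\bar x)<-\theta r, \tag{3.5}$$

*then every run of Algorithm 2.4 from $x_0$ satisfies*

$$V(x_k)\le V(x_0),\qquad \|x_k-\bar x\|\le\rho(r)\le\Delta\qquad\text{for all }k. \tag{3.6}$$

*In particular, $\bar x$ is a half trap. Such a run neither reaches nor accumulates at another KKT point, and it converges to $\bar x$ if $R(x_k)\to0$.*

*Proof.* Write $\rho=\rho(r)$. By Lemma 3.2 and (3.5), for small $r$ we have $\rho\le\Delta$, $(1+MC_0)\rho\le r_0$, and

$$f(x_0)\le\bar f-\theta r+O(r^2)<\bar f-C_1\rho^2. \tag{3.7}$$

By Lemma 3.3 and (3.7), no line-search step from $x_0$ decreases $f$. Hence the first step, of either kind, stores $x_0$.

Suppose that (3.6) holds for $k$. Either kind of step ends in $B(\bar x,r_0)$. By the definition of $\rho$, it is enough to show that $V(x_{k+1})\le V(x_0)$.

If this fails, then $V(x_{k+1})>V(x_0)\ge V(x_k)$, so the step is a line-search step. Neither $x_k$ nor $x_0$ dominates $x_{k+1}$, and thus

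$$f(x_{k+1})<f(x_k),\qquad f(x_{k+1})<f(x_0).$$

The first inequality and Lemma 3.3 give $f(x_{k+1})\ge\bar f-C_1\rho^2$. The second then contradicts (3.7). This proves (3.6).

We have $\nabla f(\bar x)=-\nabla c(\bar x)\bar\lambda\ne0$. The open cones (3.5) therefore increase to a half-space as $\theta\to0$, which gives (3.1). The last assertions follow from (2.4). □

For the measures that lie between the classical one and that of [8], the converse is also true.

**Theorem 3.5.** *Let $V=\|c\|+\varphi(\|g\|)$, where $\varphi$ is nondecreasing and $0\le\varphi(t)\le Ct$. The following are equivalent.*

(a) *$V$ is Maratos-free.*

(b) *$\varphi(t)/t^2\to\infty$ as $t\to0$.*

(c) *For every problem, every point satisfying Assumption A1 is a half trap.*

*Proof.* The left side of (3.2) lies between $Kt^2$ and $(1+C)Kt^2$, and the right side is $\min\{t,\varphi(t)\}$. So (a) and (b) are equivalent by Lemma 3.1. They imply (c) by Theorem 3.4.

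Suppose that (b) fails. Then $\varphi(t_i)\le Kt_i^2$ for some $K\ge1$ and some positive sequence $t_i\to0$. With $\sigma=1/(16K)$, take

$$f(u,w)=-\tfrac12u^2+\sigma w,\qquad c(u,w)=w. \tag{3.8}$$

The origin is a maximizer on the feasible set and satisfies Assumption A1. For $W=I$ the direction is $d=(u,-w)$, which satisfies (2.5) with $M=1$. If $u_0\ne0$, unit steps give the unbounded sequence $x_k=(u_k,0)$ with $u_k=2^ku_0$, $k\ge1$. The objective decreases strictly from $x_1$ on, and

$$f(x_0)-f(x_k)\ge\tfrac38u_k^2+\sigma w_0. \tag{3.9}$$

This sequence is a run unless $x_0$ dominates one of its later terms.

Let $r_i=4Kt_i^2$ and $x_0\in B(0,r_i)$. If $w_0\ge0$, then (3.9) excludes domination. Now let $w_0<-r_i/4$. If $|u_k|\le t_i$, then $V(x_k)\le Kt_i^2<V(x_0)$. If $|u_k|>t_i$, then the right side of (3.9) exceeds $\frac38t_i^2-\frac14t_i^2>0$. Domination is again excluded.

Up to a null set, $T\cap B(0,r_i)$ therefore lies in the strip $-r_i/4\le w_0<0$. The strip occupies at most the fraction $1/(2\pi)$ of the disc, so (c) fails. □

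### 3.2. Measures That Ignore the Sign of the Objective

A measure could use other norms, scaling by the multiplier, the term $|\lambda^Tc|$, or the length of the Newton step. All these choices give the same function for $f$ and for $-f$. This symmetry is already enough to create traps. Indeed, if a step raises $f$ and lowers $V$, then for the objective $-f$ its end point dominates its starting point.

Fix $M\ge1$ and $h=1/(100M)$. As in the usual examples of the Maratos effect [5, 14], we add the constraint to the objective:

$$c=w+\tfrac12u^2,\qquad f=c+\chi(u),\qquad \chi(u)=\tfrac h3\big((1+u^2)^{3/2}-1\big). \tag{3.10}$$

The origin is a regular minimizer of $f$ and the global maximizer of $-f$ on the feasible set. Direct calculation gives

$$1+\lambda(x)=-\frac{hu^2}{\sqrt{1+u^2}},\qquad \nabla^2_{xx}L(x,\lambda(x))=\operatorname{diag}\big(h\sqrt{1+u^2},\,0\big).$$

Consequently, for both $f$ and $-f$,

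$$\|g\|=h|u|,\qquad N(u,w)=(0,\tfrac12u^2). \tag{3.11}$$

For $W=I$, the direction (2.3) satisfies $\|d\|\le R$ for every $h$.

**Theorem 3.6.** *Let $V$ be any continuous function that is Maratos-free at the origin for* (3.10). *Apply Algorithm 2.4 with this $V$ to the objective $-f$. In place of Step 1(2), let each restoration step either consist of Newton steps or increase neither $\|c\|$ nor $\|g\|$. Then every neighborhood $U$ of the maximizer contains a nonempty open set of starting points from which no run leaves $U$.*

*Proof.* Take a small $t\le h/3$. Put $P=|c|+2t|u|$ and

$$D=\{|u|\le t,\ P\le\tfrac94t^2\},\qquad E=\{t\le|u|\le2t,\ |c|\le\tfrac14t^2\}.$$

For small $t$, $D\subset U$ and the Maratos-free property holds on $E$.

Since $0\le\chi(u)\le hu^2$ for $|u|\le1$, we have $f<t^2/3$ on $E$. Let $x^*$ minimize $V$ on the compact set $E$, and put $y=N(x^*)$. By (3.11), $y$ lies in the interior of $D$ and $f(y)=c(y)\ge t^2/2>f(x^*)$. Hence $V(y)<V(x^*)$. Every $x_0$ near $y$ therefore satisfies

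$$x_0\in D,\qquad f(x_0)\ge c(x_0)>t^2/3,\qquad V(x_0)<\min_EV .$$

For the objective $-f$, such a point dominates all of $E$.

On $D$ we have $R\le2ht$, so $\|d\|\le t/50$. A line-search step from $D$ gives

$$|u^+-u|\le\frac{\alpha t}{50},\qquad |c^+-(1-\alpha)c|\le\frac{\alpha t^2}{5000}. \tag{3.12}$$

Also $|\chi'|\le4ht$ for $|u|\le2t$. A line-search step from $x_0$ thus changes $f$ by at most

$$\alpha t^2\Big(-\frac13+\frac1{5000}+\frac{4h}{50}\Big)<0 .$$

It increases $-f$, so the first step, of either kind, stores $x_0$.

By (3.12), $P^+\le P+\alpha(t^2/20-|c|)$. If $|c|\ge t^2/20$, then $P^+\le P$. Otherwise $P^+\le2t^2+t^2/10$. In both cases $P^+\le\frac94t^2$. The new point lies in $D$ if $|u^+|\le t$, and in $E$ otherwise. The second case is forbidden by $x_0$.

By (3.11), both kinds of restoration step also map $D$ into $D$. Hence the run stays in $D$. □

### 3.3. The Algorithm of Liu, Li, and Wu

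The margin $\gamma V_j$ in (2.6) gives a stronger conclusion. We now allow degenerate points, arbitrary bounded multiplier estimates, and $m=0$.

*Assumption A3.* The iterates lie in a convex set $S$, the functions $f$ and $c$ are $C^2$ near $S$, and $\|\lambda_k\|\le\Lambda$. A constant $H\ge1$ bounds $\|\nabla^2f\|+\|\nabla^2(\lambda^Tc)\|$ on $S$ for all $\|\lambda\|\le\Lambda$.

Define

$$Q=\frac{3+\Lambda}{\gamma},\qquad J=\left\lceil\frac{\log 2Q}{\log(1/\beta)}\right\rceil\left\lceil1+\frac{4(1+\Lambda Q)}{\gamma}\right\rceil,\qquad \kappa=\frac1{J\sqrt{HQ}} .$$

*Assumption A4.* Line-search steps have $\|d_k\|\le\kappa\sqrt{V_k}$, and restoration steps have $\|x_{k+1}-x_k\|\le\kappa\sqrt{V_k}$.

If $V_k\le1$, then at a line-search step

$$|\nabla f(x_k)^Td_k|=|\nabla_xL(x_k,\lambda_k)^Td_k+\lambda_k^Tc(x_k)|\le(1+\Lambda)V_k .$$

Choose $v_*\in(0,1/4]$ with $(1+\Lambda)^{e_1}v_*^{e_1-e_2}\le\delta$. Whenever $V_k\le v_*$, condition (2.7) fails. The next iterate then passes $x_k$ and all stored points, and it is stored itself.

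**Lemma 3.7.** *Let Assumptions A3 and A4 hold. Let $a\le j$, $v=V_a\in(0,1/4]$, and $B=B(x_a,\sqrt{v/H})$. Suppose that $x_j,x_{j+1}\in B$, that $V_j\le Qv$, and that $x_{j+1}$ passes $x_a$ and $x_j$. Then $V_{j+1}\le Qv$.*

*Proof.* Put $\ell=L(\cdot,\lambda_a)$ and $s_i=\lambda_a^Tc(x_i)$, so that $f_i=\ell(x_i)-s_i$. For $x\in B\cap S$,

$$|\ell(x)-\ell(x_a)|\le v\sqrt{v/H}+v/2\le v. \tag{3.13}$$

Assume that $V_{j+1}>Qv$. Then the step is a line-search step, and $x_{j+1}$ passes both points through the second inequality of (2.6). With (3.13) and $|s_a|\le\Lambda v$, this gives

$$s_{j+1}\ge\gamma V_{j+1}-(1+\Lambda)v,\qquad s_{j+1}\ge s_j+\gamma V_{j+1}-2v .$$

On the other hand, (2.3) and Assumption A4 give

$$s_{j+1}\le(1-\alpha_j)s_j+\tfrac12H\kappa^2Qv\le\max\{0,s_j\}+v .$$

Together these yield $\gamma V_{j+1}\le(3+\Lambda)v=\gamma Qv$, a contradiction. □

**Lemma 3.8.** *Let Assumptions A3 and A4 hold, let $x_a$ be stored, and let $0<v=V_a\le v_*/Q$. Within $J$ steps, the run ends or reaches a stored iterate with residual at most $v/2$. Up to that time, all residuals are at most $Qv$ and the path from $x_a$ has length at most $\sqrt{v/H}$.*

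*Proof.* Suppose that $x_a,\dots,x_j$ lie in the ball $B$ of Lemma 3.7 and have residuals in $(v/2,Qv]$. All of them are stored, and each passes the earlier ones. We count them by the usual filter packing argument (compare [8, Lemma 3.3]).

By (3.13), their objective values lie in an interval of length $2(1+\Lambda Q)v$. Cover $(v/2,Qv]$ by $\lceil\log 2Q/\log(1/\beta)\rceil$ intervals of the form $(\beta z,z]$. If two residuals lie in the same interval, then (2.6) separates the two objective values by more than $\gamma v/2$. Hence $j-a+1\le J$.

If $x_{j+1}$ exists, the path from $x_a$ to it has length at most $J\kappa\sqrt{Qv}=\sqrt{v/H}$. Thus $x_{j+1}\in B$, and Lemma 3.7 gives $V_{j+1}\le Qv$. Induction on $j$ completes the proof. □

**Theorem 3.9.** *Let a finite or infinite run of Algorithm 2.6 satisfy Assumptions A3 and A4, and let $V_0\le v_*/Q^2$. Then*

$$V_k\le4Q^2\,2^{-k/J}V_0,\qquad \sum_k\|x_{k+1}-x_k\|\le5\sqrt{QV_0/H}. \tag{3.14}$$

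*If the run is infinite and $S$ is closed, it converges to a KKT point within this distance of $x_0$.*

*Proof.* The first step has length at most $\sqrt{V_0/H}$. Lemma 3.7 with $a=j=0$ gives $V_1\le QV_0\le v_*/Q$, and $x_1$ is stored.

Apply Lemma 3.8 repeatedly from $x_1$. This divides the rest of the run into blocks $i=0,1,\dots$ of at most $J$ steps. Block $i$ starts with a residual at most $2^{-i}QV_0$. Its indices satisfy $k\le(i+2)J$, its residuals are at most $2^{-i}Q^2V_0$, and its length is at most $2^{-i/2}\sqrt{QV_0/H}$. This gives (3.14).

An infinite run thus converges. Its limit is a KKT point because $V_k\to0$ and the multipliers are bounded. □

In [8], the restoration phase may be any solver for nonlinear equations. For Newton's method we obtain a full neighborhood of attraction.

**Corollary 3.10.** *Let $\bar x$ be any nondegenerate KKT point of a $C^3$ problem, for instance a maximizer. Run Algorithm 2.6 with least-squares multipliers and with matrices $W_k$ that are bounded and uniformly positive definite on the null spaces. Let restoration iterate $N$ until Step 3 is satisfied. Then, from every $x_0$ near $\bar x$, restoration never fails and the run stops at $\bar x$ or converges to it.*

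*Proof.* Take $S=B(\bar x,r_0)$. In a small concentric ball $S'$, we have $\|d_k\|=O(V_k)$, and Newton's iterates approach $\bar x$ monotonically by (2.4). Their residuals tend to zero, so they eventually pass the finitely many earlier points, whose residuals are positive. Restoration therefore succeeds with a step of length at most $2\|x_k-\bar x\|=O(V_k)$.

After shrinking $S'$, every step from $S'$ satisfies Assumption A4 and ends in $S$. For $x_0$ near $\bar x$, Theorem 3.9 applied to successive initial segments keeps the run in $S'$. Now (3.14) and (2.4) give the conclusion. □

## 4. Sharpness Examples

The following examples are solved exactly.

*Example 4.1* (the fraction one half). Consider (3.8) with any $\sigma>0$, $W=I$, and unit steps. If $w_0\ge0$ and $u_0\ne0$, then (3.9) and $u_{k+1}=2u_k$ give

$$f(x_k)\le f(x_l)-\tfrac38R(x_k)^2\qquad\text{for all }l<k .$$

This unbounded sequence is a run for every measure. It is even accepted with the margin $\gamma R^2$ for $\gamma\le3/8$. Thus $1/2$ cannot be increased in Theorem 3.4.

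For $\sigma=0$, the same inequality holds whenever $u_0\ne0$. So the hypothesis $\bar\lambda\ne0$ is needed.

The restriction to two entries is needed as well. With the three entries $(\|c\|,\|g\|,f)$, the Newton point is not dominated by its predecessor near a regular minimizer, because it reduces the larger residual. An infeasible point then never dominates a feasible one, so every starting point of (3.8) with $u_0\ne0$ escapes.

*Example 4.2* (the square root). Let $m=0$, $v>0$, and

$$f(x)=-vx-\sqrt v\,x+\frac{v}{2\pi}\sin\frac{2\pi x}{\sqrt v}.$$

Then $|f''|\le2\pi$ for every $v$. At $x_k=k\sqrt v$ we have $V_k=v$ and $f_k-f_{k+1}>v$. Each move therefore meets the requirements on a restoration step in Algorithm 2.6, and it has length exactly $\sqrt{V_k}$. The sequence travels arbitrarily far and its residual never decreases. Hence the acceptance rules imply no bound like (3.14) if $\kappa$ is replaced by $1$, or the exponent $1/2$ by a smaller one, in Assumption A4.

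Finally, we compute how far a method must jump in order to leave a trap through a feasible point.

**Proposition 4.3.** *Let $\bar x$ be a nondegenerate KKT point of a $C^3$ problem, and let the least eigenvalue of the reduced Hessian be $-\mu<0$.*

(a) *The distance from $\bar x$ to the feasible points with $f\le\bar f-\varepsilon$ is $(1+o(1))\sqrt{2\varepsilon/\mu}$ as $\varepsilon\to0$.*

(b) *The distance from $\bar x$ to the other feasible points with $f+\gamma R\le\bar f$ is $(2+o(1))\gamma$ as $\gamma\to0$.*

*Proof.* Let the columns of $Z$ be an orthonormal basis of the tangent space, and put $\bar H=Z^T\nabla^2_{xx}L(\bar x,\bar\lambda)Z$. Nearby feasible points are parametrized by $x=\bar x+Zz+O(\|z\|^2)$, and

$$f(x)-\bar f=\tfrac12z^T\bar Hz+O(\|z\|^3),\qquad R(x)=\|\bar Hz\|+O(\|z\|^2).$$

The first expansion gives (a). Since $\bar H$ is nonsingular, the Cauchy-Schwarz inequality gives

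$$\frac{\bar f-f(x)}{R(x)}\le\tfrac12\|z\|+O(\|z\|^2).$$

Equality holds along an eigenvector for $-\mu$. This gives (b). □

In Theorem 3.4, the gap $\bar f-f(x_0)$ is of order $r$. By part (a), a feasible point that passes $x_0$ on its objective value lies at a distance of at least order $\sqrt r$, whereas the trapped iterates stay within $o(\sqrt r)$. By part (b), the margin of [8] raises this distance to at least $(2+o(1))\gamma$, however close to $\bar x$ the run begins.
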